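# ON THE CHOICE OF WEIGHTS IN COMBINED PHASE I–PHASE II METHODS FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The combined phase I–phase II methods of Anstreicher, Todd, and de Ghellinck and Vial, like the big $M$ method, move along weighted combinations of three projected vectors. We show that, for methods whose steps stay in a wide neighborhood of the surface of analytic centers, the weights can change the number of iterations exponentially. On certain linear programs with $n$ variables, suitable weights reach a prescribed accuracy in $O(n^4)$ iterations, while two-phase and big $M$ path-following methods need $2^{\Omega(n)}$, whatever $M$ is. Good weights are also hard to find. When the data are powers of two with exponents written in binary, it is NP-hard to distinguish problems on which some $M$ gives $O(n^5)$ iterations from problems on which all weights need $2^{\Omega(n)}$. Finally, with one second-order cone constraint and an uncentered start, we prove a lower bound, linear in the barrier parameter, that holds for all weights and assumes no neighborhood.

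**Abbreviated title:** On the Choice of Weights in Phase I–Phase II Methods

**Keywords:** Linear programming, interior-point method, combining phase I–phase II, big $M$ method, straight-line complexity.

## 1. INTRODUCTION

Consider the linear programming problem

$$
(P)\qquad \min\ c^Tx,\qquad Ax=0,\quad d^Tx=1,\quad \xi^Tx=0,\quad x\ge 0,
$$

with $n$ variables, where a strictly positive point satisfying every constraint except $\xi^Tx=0$ is available. A standard-form problem takes this shape once it is homogenized and given an artificial variable, whose value is $\xi^Tx$.

Anstreicher [5] gave a projective algorithm for $(P)$ that approaches feasibility and optimality together, and Todd [15] refined its search directions. Todd observed that these directions, those of de Ghellinck and Vial [6], and those obtained from the objective $c+M\xi$ are all combinations of the same three projected vectors. He expected the weights in the combination to be decisive for efficiency, and he remarked that $M$ is difficult to choose. Todd and Wang [16] later found that the published directions often coincide. This leaves two questions. How much can be gained by the best weights? And can good weights be found?

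We answer both for methods that stay near the surface of analytic centers. This surface has one point for each pair of values $(\xi^Tx,c^Tx)$ attained in the interior. It contains the central path of every big $M$ problem, and the available directions are tangent to it, so the weights act by choosing a route across it. We prove the following.

- Suitable weights can follow any polygonal path near the surface. The cost per segment is polynomial in $n$, in the logarithm of the width of the neighborhood, and in the double logarithm of the ratios between its endpoints (Lemma 2.2).
- Combining the phases can be exponentially faster than running them in sequence, and exponentially faster than following the big $M$ central path for any $M$ (Theorem 3.1).
- It is NP-hard to approximate the number of iterations needed by the best weights, or by the best $M$, within a factor $2^{\Omega(n)}$, when exponents are written in binary (Theorem 3.2 and Corollary 3.3).

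The last result is the main one. For a single central path, Allamigeon, Dadush, Loho, Natura and Végh [3] gave an interior-point method whose iteration count is within a polynomial factor of that of every method following the same path. Our result shows that this cannot be extended to methods that also choose the balance between feasibility and optimality, unless satisfiability can be decided with polynomially many arithmetic operations.

Surfaces of centers were studied by Mizuno, Todd and Ye [9] and by Nesterov and Nemirovskii [12]. Exponential lower bounds for following one central path are due to Allamigeon, Benchimol, Gaubert and Joswig [2]; see also [4]. We use their folding constraints, both to create obstacles and to read a truth assignment from the value of $M$. Lemma 2.2 adapts the polarization and singular-value ideas of [3], and its double logarithm has a precedent in Monteiro and Tsuchiya [10]. Hard computations have been embedded in the simplex method by Adler, Papadimitriou and Rubinstein [1] and by Disser and Skutella [8].

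The scope of these results should be made clear. As in [2], the lower bounds require whole steps to lie in a neighborhood, though it may be exponentially wide. We do not claim that the particular algorithms of [5,6,15] remain in it. Our instances have exponentially long entries, which cannot be avoided because short-step methods are polynomial in the binary length of the data. They are also easy to solve by other means. We remove the neighborhood assumption only for a problem with one second-order cone constraint (Theorem 5.1).

Section 2 defines the steps and the neighborhoods and introduces the building blocks of our instances. The complexity results are proved in section 3. Section 4 shows how to follow a given path, and section 5 treats starting points away from the surface.

## 2. STEPS, ROUTES AND WALLS

We use the notation of [15]. Assume that

$$X:=\{x\ge0:\ Ax=0,\ d^Tx=1\}$$

is bounded and contains a strictly positive point. Given such a point $x$, let $\Delta$ be the diagonal matrix with $\Delta e=x$, where $e$ is the vector of ones. Put $\bar A:=A\Delta$ and $\bar a:=\Delta a$ for $a=c,d,\xi$. The subscript $q$ denotes projection onto the null space of $\bar A$, and $p$ denotes projection onto the part of that space orthogonal to $e$. A *step* from $x$ is a move to

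$$
x^+=\Delta\hat x/\bar d^T\hat x,\qquad \hat x=e+w_1\bar c_p+w_2\bar d_p+w_3\bar\xi_p>0. \tag{2.1}
$$

The weights $w_i$ are arbitrary and include the stepsize. A *path* is any polygonal curve in $X$, and the path of a sequence of steps joins consecutive iterates. These notions are invariant under rescaling the variables, so we do not require the starting point to be $e$.

The *fiber* $\Phi(x)$ consists of the points of $X$ with the same values of $\xi^Tx$ and $c^Tx$ as $x$. Let

$$L:=\{v:\ Av=0,\ d^Tv=\xi^Tv=c^Tv=0\}.$$

Write $\Pi$ for the projection onto $\Delta^{-1}L$ and $\Pi^\perp$ for the complementary projection, and define

$$
\lambda(x):=\|\Pi e\|=\min\{\|e-\Delta s\|:\ s\in L^\perp\}. \tag{2.2}
$$

The *surface of centers* is the set where $\lambda=0$, that is, where $\Delta^{-1}e\in L^\perp$. At such a point $e,\bar c_q,\bar d_q,\bar\xi_q$ all lie in $\Delta L^\perp$, so every step is tangent to the surface.

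For $0<\gamma\le1$ and $M>0$ we use the wide neighborhoods

$$
\begin{aligned}
\mathcal N(\gamma)&:=\{x\in X:\ x\ge\gamma x'\text{ for all }x'\in\Phi(x)\},\\
\mathcal N_M(\gamma)&:=\{x\in X:\ x\ge\gamma x'\text{ for all }x'\in X\text{ with }(c+M\xi)^Tx'\le(c+M\xi)^Tx\}.
\end{aligned}
$$

Clearly $\mathcal N_M(\gamma)\subseteq\mathcal N(\gamma)$. The usual neighborhoods of the big $M$ central path are covered. Indeed, suppose $s>0$ is a dual slack vector for minimizing $(c+M\xi)^Tx$ over $X$, with $x_js_j\ge\beta x^Ts/n$ for all $j$. Every $x'$ in the definition has $x'_js_j\le x'^Ts\le x^Ts$, so $x\in\mathcal N_M(\beta/n)$.

Part (c) of the next lemma contains the quadratic convergence estimate of Roos and Vial [14].

**Lemma 2.1.** Let $x\in X$ be strictly positive.

a) Let $v=\Pi e$ (a *corrector*), or let $v=\Pi^\perp\Delta^{-1}h$ with $Ah=0$ and $d^Th=0$ (a *predictor*). If $e+v>0$, then the move to $\Delta(e+v)$ is a step.

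b) If $\lambda(x)\le1/2$, then $\sum_jx'_j/x_j\le2n$ for all $x'\in\Phi(x)$. In particular $x\in\mathcal N(1/(2n))$.

c) If $\lambda(x)\le1/2$, a corrector gives $\lambda(x^+)\le\lambda(x)^2$, and $\lambda\le1/2$ along the step. If $\lambda(x)\le1/4$, then $\lambda\le1/2$ along any predictor with $\|v\|\le1/5$.

**Proof:** The null space of $\bar A$ is the orthogonal sum of $\Delta^{-1}L$ and the span of $\bar c_q,\bar d_q,\bar\xi_q$. So in (a), $e+v$ is a combination of $e,\bar c_q,\bar d_q,\bar\xi_q$, and $\bar d^Tv=0$. Scaling $e+v$ so that its components sum to $n$ gives an $\hat x$ of the form (2.1).

Now put $u:=\Pi e$ and $s:=\Delta^{-1}(e-u)\in L^\perp$. For $x'\in\Phi(x)$ we have $x'^Ts=x^Ts=n-\|u\|^2$, while $s_j\ge1/(2x_j)$. This gives (b). Using this $s$ in (2.2) at the point $\Delta(e+v)$ gives

$$\lambda(\Delta(e+v))\le\|u-v+u\circ v\|,$$

where $\circ$ is the componentwise product. For $v=\alpha u$ with $0\le\alpha\le1$, this is at most $(1-\alpha)\|u\|+\alpha\|u\|^2$. For $\|u\|\le1/4$ and $\|v\|\le1/5$, it is at most $1/2$. ∎

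By (b), steps that keep $\lambda\le1/2$ form a path in $\mathcal N(1/(2n))$. The following converse is proved in section 4.

**Lemma 2.2.** Let a path in $\mathcal N(\gamma)$ have strictly positive vertices $y^0,\dots,y^T$. Suppose corresponding components of consecutive vertices differ by a factor of at most $\rho$. Let $x^0\in\Phi(y^0)$ be strictly positive with $\lambda(x^0)\le1/2$. Then

$$O\big(T\,[\,n^3\ln(4n/\gamma)+n^2(\ln\ln(20n\rho))^2\,]\big)$$

steps lead from $x^0$ to $\Phi(y^T)$. Along them $\lambda\le1/2$, and $(\xi^Tx,c^Tx)$ traces the same planar curve as along the given path.

We turn to the instances. Their variables are $\sigma,\theta,\mu$, the *gates* $u_1,u_2,\dots$, and slacks. We set

$$d^Tx=\sigma,\qquad \xi^Tx=\theta,\qquad c^Tx=\mu,$$

and write $1$ for $\sigma$. The constraints, which become $Ax=0$ when the slacks are added, are $\theta\le1$, $\mu\le1$, and one or more *bounds* $u_j\le B$ for each gate. Each $B$ is a sum of at most three terms $t^iw$. Here $t:=4^{n^2}$, the exponent $i$ is an integer with $|i|\le2^{O(n)}$, and $w$ is $1$, $\theta$, $\mu$ or an earlier gate. At least one term of each bound involves neither $\theta$ nor $\mu$. We call such an instance a *network*.

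For a network, $X$ is bounded and $(\theta,\mu)$ ranges over the unit square. The optimal value is $0$, and every $M>0$ gives the correct optimal set. An *$\epsilon$-solution* is a point of $X$ with $\theta\le\epsilon$ and $\mu\le\epsilon$. A *central start* is a strictly positive point of $X$ with $\lambda\le1/2$ and $\theta,\mu\in[1/n,1-1/n]$. The analytic center of $X$ is a central start, since each of its components is at least $1/n$ times the maximum of that variable on $X$.

Define *levels* recursively by

$$[1]=0,\qquad[\theta]=\log_t\theta,\qquad[\mu]=\log_t\mu,\qquad[B]=\max\,(i+[w]),\qquad[u_j]=\min\,[B].$$

The maximum is over the terms of $B$, and the minimum is over the bounds of $u_j$. Gate levels are finite continuous functions of $(\theta,\mu)$ on the unit square.

A *route* is a curve in the $(\theta,\mu)$-plane made of legs. On each leg, $\theta$ alone, $\mu$ alone, or both are multiplied by a decreasing factor $\tau$. Its *length* is the least number of legs into which it can be cut so that every gate level is affine in $\log_t\tau$ on each.

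**Lemma 2.3.** In a network:

a) every $x\in\mathcal N(\gamma)$ has $\gamma t^{[u_j]}\le u_j\le3^nt^{[u_j]}$ for all $j$;

b) a route of length $T$ that begins at the values of a central start, and on which $\theta,\mu\ge t^{-2^{O(n)}}$, can be followed from that start in $O(Tn^4)$ steps that keep $\lambda\le1/2$.

**Proof:** Fix $\theta$ and $\mu$, and define $U_j:=\min B(U)$ recursively. Since the coefficients are nonnegative, $U_j$ is the maximum of $u_j$ on the fiber. The maximum of the slack in a bound $u_j\le B$ is $B(U)$, attained by setting $u_j$ and all later gates to zero. By induction,

$$t^{[u_j]}\le U_j\le3^jt^{[u_j]},\qquad t^{[B]}\le B(U)\le3^jt^{[B]}.$$

This proves (a).

Let $y(\theta,\mu)$ be the point with $u_j=2^{-j}t^{[u_j]}$. At this point a bound $B$ of $u_j$ is at least $2^{1-j}t^{[B]}$, so its slack is at least $2^{-j}t^{[B]}$. Hence $y(\theta,\mu)\in\mathcal N(6^{-n})$.

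On a leg, every level is piecewise affine in $\log_t\tau$ with slopes $0$ and $1$. Where all gate levels are affine, $y$ is therefore affine in $\tau$. Thus $y$ maps the route to a path in $\mathcal N(6^{-n})$ with $T$ segments. All its components lie between $t^{-2^{O(n)}}$ and $t^{2^{O(n)}}$, so $\ln\ln(20n\rho)=O(n)$, and Lemma 2.2 gives (b). ∎

The *fold* of two gates $f,g$ with parameter $h$, taken from [2], is the pair of new gates $f',g'$ with

$$f'\le t^{-h}f+t^{-h}g,\qquad g'\le t^hf,\qquad g'\le t^hg.$$

It preserves the mean of the two levels. It changes their half-difference $\delta=([f]-[g])/2$ to

$$
\delta'=|\delta|-h. \tag{2.3}
$$

Fix an integer $r\ge1$ and put $H:=2^{r+2}$. The *wall* on $f,g$ consists of $r+1$ successive folds with parameters $2^r,2^{r-1},\dots,1$. It is *open* where $[f]-[g]\ge H$ and *shut* where $[f]-[g]\le0$.

**Lemma 2.4.**

a) Where the wall is open, the level of each of its gates is $[f]$ or $[g]$ plus a fixed constant.

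b) Let $\gamma\ge2^{-n^2}$. A path in $\mathcal N(\gamma)$ containing a point where the wall is open and a point where it is shut has at least $2^r$ segments.

**Proof:** If $\delta\ge2^{r+1}$, then by (2.3) the half-difference stays positive through all the folds. This gives (a).

In (b), by continuity the path contains, in order or in reverse order, points with $\delta=0,2,4,\dots,2^{r+1}$. After the fold with parameter $h$, the half-difference at these points lies in $[-h,h]$. Folds with $h\ge4$ preserve the residue of an even number modulo $4$, and the fold with $h=2$ changes it by $2$. So before the last fold the half-difference is alternately $\pm2$ and $0$, and after it alternately $1$ and $-1$.

Since $\gamma t^2>3^n$, Lemma 2.3(a) shows that the difference of the last two gates alternates strictly in sign at these $2^r+1$ points. This difference is affine on each segment, so there are at least $2^r$ segments. ∎

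## 3. COMPLEXITY RESULTS

We first show how much the weights can gain. Call a path in $\mathcal N(\gamma)$ *two-phase* if it keeps $\mu\ge\gamma$ until $\theta\le\epsilon$, and keeps $\theta\le\epsilon$ thereafter. The first condition holds for a phase I that stays in the wide neighborhood of its own central path, defined like $\mathcal N_M(\gamma)$ with the objective $\xi$.

**Theorem 3.1.** For all integers $k\ge2$ and $r\ge1$ there are a network with $n=\Theta(kr)$ variables and an $\epsilon>0$ such that, from every central start and for every $\gamma\ge2^{-n^2}$:

a) $O(kn^4)$ steps reach an $\epsilon$-solution, along a path on which $\lambda\le1/2$ and neither $\theta$ nor $\mu$ increases.

b) Every path in $\mathcal N(\gamma)$ that reaches an $\epsilon$-solution with fewer than $2^r$ segments passes in turn through $k$ points at which $\theta/\mu$ is alternately above $1/\gamma$ and below $\gamma$.

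c) Every path to an $\epsilon$-solution that is two-phase, or that lies in $\mathcal N_M(\gamma)$ for some $M>0$, has at least $2^r$ segments.

With $k=2$, the gap between (a) and (c) is $O(n^4)$ against $2^{\Omega(n)}$. The lower bounds hold however the segments are generated.

**Proof:** For $i=1,\dots,k$ put $z_i:=-3iH$. Let $(f_i,g_i)$ be $(\theta,\mu)$ for odd $i$ and $(\mu,\theta)$ for even $i$. Introduce gates

$$\hat f_i\le t^{-1}f_i+t^{z_i},\quad \hat f_i\le t^{z_i+H},\qquad\qquad \hat g_i\le g_i+t^{z_i-H},\quad \hat g_i\le t^{z_i},$$

and build wall $i$ on $\hat f_i,\hat g_i$. Let $\epsilon:=t^{z_k-H}$.

Then $[\hat f_i]$ is the point of $[z_i,z_i+H]$ nearest to $[f_i]-1$, and $[\hat g_i]$ is the point of $[z_i-H,z_i]$ nearest to $[g_i]$. Hence wall $i$ is

$$
\text{open if }[f_i]\ge z_i+H+1\text{ or }[g_i]\le z_i-H, \tag{3.1}
$$

$$
\text{shut if }[f_i]\le z_i+1\text{ and }[g_i]\ge z_i. \tag{3.2}
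$$

At a central start $[\theta],[\mu]\ge-1$, so all the walls are open.

For (a), reduce $g_i$ alone to $t^{z_i-H}$ for $i=1,\dots,k$ in turn, and finally reduce $f_k$ to $\epsilon$. During the $i$th move, walls $j<i$ satisfy the second condition in (3.1). Walls $j\ge i$ satisfy the first, because $z_{j-1}-H=z_j+2H$. During the final move all walls satisfy the second condition.

So every wall stays open. By Lemma 2.4(a), the only further breakpoints of the levels are those of the $\hat f_i$ and $\hat g_i$, at most two each. The route has length at most $5k+1$, and Lemma 2.3(b) applies.

For (b), Lemma 2.4(b) shows that no wall is ever shut on the path. Let $x^i$ be the first point at which $[g_i]=z_i$. By (3.2), $f_i>tg_i>g_i/\gamma$ there. At $x^{i+1}$ we have $[f_i]=[g_{i+1}]=z_{i+1}<z_i$, so (3.2) forces $[g_i]<z_i$. Thus $x^i$ precedes $x^{i+1}$.

For (c), suppose such a path has fewer than $2^r$ segments. At $x^1$ we have $\mu<\gamma$ and $\theta>\epsilon$, so the path is not two-phase. If $M\ge1$, compare $x^1$ with a point of $X$ having $\theta'=0$ and $\mu'=\theta$. Its big $M$ objective is no larger, so $x^1\in\mathcal N_M(\gamma)$ would give $\mu\ge\gamma\theta$, which is false. If $M\le1$, compare $x^2$ in the same way with a point having $\theta'=\mu$ and $\mu'=0$. ∎

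We now show that a good route can be hidden.

**Theorem 3.2.** Let $\varphi$ be a Boolean formula in conjunctive normal form with $k$ variables and $m$ clauses of at most three literals. One can construct in polynomial time a network with $n=\Theta(k+m)$ variables and an $\epsilon>0$, all nonzero data being signed powers of two with exponents written in binary, such that from every central start:

a) If $\varphi$ is satisfiable, there is an $M>0$ for which $O(n^5)$ steps reach an $\epsilon$-solution along a path that keeps $\lambda\le1/2$ and lies in $\mathcal N_M(1/(2n^2))$.

b) If $\varphi$ is unsatisfiable, every path in $\mathcal N(2^{-n^2})$ that reaches an $\epsilon$-solution has at least $2^{k+m}$ segments.

**Proof:** Take $r:=k+m$ and $H=2^{r+2}$, and put

$$h_i:=2^{k+1-i}H,\qquad R:=2^{k+1}H,\qquad \ell:=2k+m+4,\qquad E:=3R\ell+R,\qquad \epsilon:=t^{-E}.$$

Begin with the two gates

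$$f_0\le\mu+t^{-E-2R},\qquad g_0\le\theta+t^{-E-2R}.$$

Next come $\ell$ *core gates*, in this order:

(i) the fold $f_i,g_i$ of $f_{i-1},g_{i-1}$ with parameter $h_i$, for $i=1,\dots,k+1$;

(ii) for each clause, a gate bounded by the sum of its literals, where $f_i$ stands for the $i$th Boolean variable and $g_i$ for its negation;

(iii) a gate $u_\varphi$ bounded by each of the clause gates;

(iv) a gate $u_*\le f_{k+1}+g_{k+1}$.

The $j$th core gate also receives the bound $t^{-3Rj}$, called its *cap*. Finally, build a wall on $u_\varphi,u_*$. This network has $\Theta(k+m)$ variables, and its exponents have $O(n)$ binary digits.

Let $\omega$ and $\delta_0$ be the mean and the half-difference of $[f_0]$ and $[g_0]$, and define $\delta_i:=|\delta_{i-1}|-h_i$. The *free level* of a core gate is the level it would have if all caps were removed. By (2.3), the free levels of $f_i$ and $g_i$ are $\omega+\delta_i$ and $\omega-\delta_i$. That of $u_*$ is $\omega+|\delta_{k+1}|$, and that of $u_\varphi$ is

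$$
\omega+\min_{\text{clauses}}\ \max_{\text{literals}}\ (\pm\delta_i), \tag{3.3}
$$

with the plus sign for a variable and the minus sign for its negation.

Suppose $|\delta_0|\le R$. Then all $|\delta_i|\le R$, so all free levels lie within $R$ of $\omega$. We claim that

$$
\text{the level of the }j\text{th core gate is the smaller of }-3Rj\text{ and its free level.} \tag{3.4}
$$

We use induction on $j$. If $\omega+R\le-3R(j-1)$, every earlier core gate has its free level, and the claim follows. Otherwise $\omega-R>-3Rj+R$, so every earlier gate has level at least $-3Rj+R$. The coefficients in (i)–(iv) are at least $t^{-R}$. Hence the level of the $j$th core gate is $-3Rj$, while its free level is larger. This proves (3.4).

In particular, if $|\delta_0|\le R$ and $\omega\ge-2R$, every core gate is at its cap. Then $[u_\varphi]-[u_*]=3R$ and the wall is open. This applies at every central start.

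We prove (b) first. At an $\epsilon$-solution, $[f_0]$ and $[g_0]$ lie between $-E-2R$ and $-E$. So $|\delta_0|\le R$ and $\omega+R\le-3R\ell$, and by (3.4) all core gates have their free levels. Make the $i$th variable true exactly when $\delta_i>0$. Some clause is false under this assignment, so (3.3) gives $[u_\varphi]\le\omega\le[u_*]$. The wall is shut, and Lemma 2.4(b) proves (b).

For (a), take a satisfying assignment, and let $s_i=1$ if the $i$th variable is true and $s_i=-1$ otherwise. Put $s_0:=1$ and define

$$\delta^*_{k+1}:=0,\qquad \delta_i^*:=s_i(h_{i+1}+\delta^*_{i+1})\quad(i=k,\dots,0).$$

Downward induction gives $|\delta^*_{i+1}|\le h_{i+1}-H$, and hence $s_i\delta_i^*\ge H$. So $H\le\delta_0^*\le R$, and $\delta_0=\delta_0^*$ implies $\delta_i=\delta^*_i$ for all $i$.

Let $M:=t^{2\delta_0^*}$. The route first reduces $\theta$ alone until $M\theta=\mu$, and then reduces both until $\mu=\epsilon$. Throughout, $[f_0]=[\mu]$ and $[g_0]=[\theta]$.

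On the first leg, $|\delta_0|\le R$ and $\omega\ge-1-R$. So all core levels are constant and the wall is open.

On the second leg $\delta_0=\delta_0^*$. Every clause has a true literal, so the free level of $u_\varphi$ is at least $\omega+H$, while that of $u_*$ is $\omega$. The cap of $u_\varphi$ is $3R\ge H$ levels above that of $u_*$. By (3.4) the wall stays open, and each core level has at most one breakpoint.

By Lemma 2.4(a) the route has length at most $\ell+2$, and Lemma 2.3(b) gives $O(n^5)$ steps.

It remains to check the neighborhood. Let $x$ be on the resulting path, and let $x'\in X$ have $\mu'+M\theta'\le\mu+M\theta$. On the route $M\theta\ge\mu$, so $\theta'\le2\theta$. Also $\mu'\le n\mu$, since either $\mu\ge1/n$ or $M\theta=\mu$. The fiber maxima $U_j$ and $B(U)$ in the proof of Lemma 2.3 are nondecreasing in $\theta$ and $\mu$, and they grow by a factor of at most $n$ when both are multiplied by $n$. Moreover $1-\theta$ and $1-\mu$ are at least $1/n$. With Lemma 2.1(b), this gives $x\ge x'/(2n^2)$. ∎

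**Corollary 3.3.** Let $2^{-n^2}\le\gamma\le1/(2n^2)$, and let the data be written as in Theorem 3.2.

a) For some constant $\alpha>0$, it is NP-hard to approximate within a factor $2^{\alpha n}$ the least number of steps in $\mathcal N(\gamma)$ from the analytic center of $X$ to an $\epsilon$-solution. The same holds if the steps must lie in $\mathcal N_M(\gamma)$ for one freely chosen $M$.

b) Suppose a rule for choosing the weights stays in $\mathcal N(\gamma)$ and uses polynomially many arithmetic operations and comparisons per step. Suppose that, from every central start, its number of steps is within a factor polynomial in $n$ of the least possible. Then satisfiability can be decided with polynomially many arithmetic operations and comparisons.

**Proof:** Part (a) is immediate from the theorem. For (b), generate the data by repeated squaring, and compute the point $y(1/2,1/2)$ of Lemma 2.3. There the barrier $-\sum_j\ln x_j$ is within $n^2\ln6$ of its minimum on the fiber. While $\lambda>1/2$, a corrector damped by the factor $1/(2+2\lambda^2)$ reduces the barrier by at least $1/20$. So $O(n^2)$ such steps give a central start.

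Now run the rule for a suitable polynomial number of steps. For large $n$, it reaches an $\epsilon$-solution exactly when $\varphi$ is satisfiable. ∎

## 4. FOLLOWING A PATH WITH THREE DIRECTIONS

Here we prove Lemma 2.2. Split each segment at its midpoint, and parametrize each half from the nearer endpoint. It then suffices to follow

$$y(\tau):=(1-\tau)y^0+\tau y^1,\qquad 0\le\tau\le1/2,$$

in either direction, where $y^0,y^1$ are the endpoints of the segment.

Suppose $x\in\Phi(y(\tau))$ and $\lambda(x)\le1/4$, which one corrector ensures. Put

$$\bar y:=\Delta^{-1}y(\tau),\qquad a:=\tau\Delta^{-1}(y^1-y^0),\qquad b:=\Pi^\perp a.$$

Since $\Delta(a-b)\in L$, the predictor to

$$
\Delta\big(e+(\kappa-1)b\big) \tag{4.1}
$$

ends in $\Phi(y(\kappa\tau))$, provided it is positive.

Because $y(0)$ and $y(2\tau)$ are nonnegative, $|a_j|\le\bar y_j$. Lemma 2.1(b) then gives $\|b\|\le\sum_j\bar y_j\le2n$. So by Lemma 2.1(c), a *short step* with $|\kappa-1|\le1/(10n)$ keeps $\lambda\le1/2$.

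Let $\tau_0:=1/(20n\rho)$. Since $|y^1_j-y^0_j|\le2\rho y_j(\tau)$, one predictor of scaled norm at most $1/5$ passes between $\tau=0$ and $\tau=\tau_0$. We may therefore assume $\tau_0\le\tau\le1/2$.

To take longer steps we partition the indices. Let $I:=\{j:\tau y^1_j\le y^0_j\}$ and let $J$ be its complement. At most $n+1$ partitions occur as $\tau$ varies. We write $v_I$ and $v_J$ for $v$ with its other components set to zero. For each partition, consider the quadratic forms

$$Q_I(v):=\sum_{j\in I}(v_j/y^0_j)^2,\qquad Q_J(v):=\sum_{j\in J}(v_j/y^1_j)^2.$$

Their sum is positive definite, so $L$ has a basis that is orthogonal for both. Let $\beta_i^2$ and $\nu_i^2$ be the values of $Q_I$ and $Q_J$ on the $i$th basis vector.

The *critical values* are $\tau_0$, $1/2$, the ratios $y_j^0/y_j^1$, and the finite positive ratios $\nu_i/\beta_i$ for all the partitions. There are $O(n^2)$ of them. Let $\zeta=\zeta(\tau)$ be the maximum of $\min\{\tau/\tau',\tau'/\tau\}$ over the critical values $\tau'$, and put $\Gamma:=4n/\gamma$.

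**Lemma 4.1.** If $\lambda(x)\le\zeta\le\Gamma^{-10}$, then (4.1) is positive and has $\lambda\le1/2$ for all $\kappa$ with $\zeta^{1/2}\le\kappa\le\zeta^{-1/2}$.

**Proof:** Let $w_j:=\max\{y^0_j,\tau y^1_j\}$, so that $w_j/2\le y_j(\tau)\le2w_j$. Lemma 2.1(b) and $y(\tau)\in\mathcal N(\gamma)$ give

$$
w_j/\Gamma\le x_j\le\Gamma w_j. \tag{4.2}
$$

We first show that $L$ nearly splits along the partition. Each basis vector has either $\tau\beta_i\le\zeta\nu_i$ or $\nu_i\le\zeta\tau\beta_i$. Write $v\in L$ as $v'+v''$, where $v'$ uses the basis vectors of the first kind and $v''$ those of the second. Then $v_J-v'=v''_J-v'_I$. In the norm given by $\|v\|_w^2:=Q_I(v)+Q_J(v)/\tau^2$,

$$\|v_J-v'\|_w^2=Q_J(v'')/\tau^2+Q_I(v')\le\zeta^2Q_I(v'')+\zeta^2Q_J(v')/\tau^2\le\zeta^2\|v\|_w^2.$$

With (4.2), this gives

$$
\|\Pi^\perp\bar v_J\|\le\Gamma^2\zeta\|\bar v\|\qquad\text{for all }\bar v\in\Delta^{-1}L. \tag{4.3}
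$$

For a unit vector $\bar v\in\Delta^{-1}L$,

$$e_J^T\bar v=e^T\Pi\bar v_J+e^T\Pi^\perp\bar v_J\le\lambda(x)+\sqrt n\,\Gamma^2\zeta.$$

Hence $\|\Pi e_J\|\le\zeta+\sqrt n\,\Gamma^2\zeta$ and $\|\Pi e_I\|\le2\zeta+\sqrt n\,\Gamma^2\zeta$.

Next we estimate $b$. For $j\in I$, (4.2) gives $|a_j|\le\Gamma\max\{\tau,\tau y^1_j/y^0_j\}\le\Gamma\zeta$. For $j\in J$, it gives $|\bar y_j-a_j|=y^0_j/x_j\le\Gamma\zeta$. Thus $\|a-\bar y_J\|\le\sqrt n\,\Gamma\zeta$. Also $\bar y-e$ lies in $\Delta^{-1}L$ and has norm at most $3n$. Now

$$b-e_J=\Pi^\perp(a-\bar y_J)+\Pi^\perp(\bar y-e)_J-\Pi e_J,$$

and (4.3) applies to the middle term. We conclude that

$$\|b-e_J\|,\ \|\Pi e_I\|,\ \|\Pi e_J\|\ \le\ \eta:=6n\Gamma^2\zeta.$$

Put $K:=\zeta^{-1/2}$. Since $\Gamma\ge4n$, we have $K\eta\le6n\Gamma^{-3}<1/8$. Let $D$ be diagonal with entries $1$ on $I$ and $\kappa$ on $J$. Then

$$e+(\kappa-1)b=D(e+f),\qquad\|f\|\le K\eta,$$

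so (4.1) is positive. The vector $s:=\Delta^{-1}\Pi^\perp(e_I+e_J/\kappa)$ lies in $L^\perp$ and satisfies

$$D\Delta s=e+f',\qquad\|f'\|\le2K\eta.$$

Using $s$ in (2.2) at the point (4.1) gives $\lambda\le\|f+f'+f\circ f'\|<1/2$. ∎

The method is now as follows. If $\zeta>\Gamma^{-10}$, take a corrector and a short step with $\kappa=1\pm1/(10n)$, cut off at the end of the interval. Otherwise take correctors until $\lambda\le\zeta$, and then a *long step* with $\kappa=\zeta^{\pm1/2}$. The signs are those of the direction of travel.

Short steps begin only within distance $10\ln\Gamma$ of a critical value, measured in $\ln\tau$. Each one that is not cut off changes $\ln\tau$ by at least $1/(11n)$. So there are $O(n^3\ln\Gamma)$ of them.

A long step covers half the distance to the nearest critical value, and so stays between the same two critical values. It either multiplies the distance to the one behind by $3/2$, or halves the distance to the one ahead. When a long step begins, both distances lie between $1$ and $\Lambda:=\ln(20n\rho)$. Hence each gap between critical values needs $O(\ln\Lambda)$ long steps. Each long step needs $O(\ln\Lambda)$ correctors, since $\zeta\ge\exp(-\Lambda)$.

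The total is $O(n^3\ln\Gamma+n^2\ln^2\Lambda)$ steps per segment. Correctors leave $(\xi^Tx,c^Tx)$ unchanged, and predictors move it along the given curve. Lemma 2.2 is proved. ∎

## 5. STARTING AWAY FROM THE SURFACE

Combined methods are meant to start from any strictly positive point. In that setting, Theorem 3.1 of [15] reduces the infeasibility by a factor $\epsilon$ in $O(n\ln(R/\epsilon))$ iterations, where $R$ bounds $e^Tx^k/n$. Powell [13] showed that Karmarkar's own rule can need a number of iterations of order $n$. We show that, once one quadratic constraint is allowed, no weights avoid the linear dependence.

For a cone $K$ with logarithmically homogeneous barrier $F$, a step from $x$ is a move to any

$$
x^+\in\operatorname{int}K\cap\operatorname{span}\{x,\ F''(x)^{-1}c,\ F''(x)^{-1}d,\ F''(x)^{-1}\xi\},\qquad d^Tx^+=1. \tag{5.1}
$$

For the logarithmic barrier on the null space of $A$, this is (2.1).

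Let $x=(\sigma,z,y)$ with $y\in\mathbb R^3$, and let $K$ be given by $\sigma,z\ge0$, $\sigma z\ge\|y\|^2$ and $y_1\ge0$. The last inequality is listed $m$ times, a use of redundancy familiar from [7]. The barrier is

$$F(x)=-\ln(\sigma z-\|y\|^2)-m\ln y_1,$$

with parameter $\nu=m+2$. Take $d^Tx=\sigma+z$, $\xi^Tx=3\sigma-z$ and $c^Tx=y_3$. Let $x^0$ be the multiple of

$$\big(1,\ 1+\eta^2+\eta^2/m,\ (\eta,1,0)\big)$$

that has $d^Tx^0=1$. Then $\xi^Tx^0\le1$.

**Theorem 5.1.** Let $m\ge16$ and $0<\eta<1/6$. Every sequence of steps (5.1) from $x^0$ has $\xi^Tx^k>1/2$ for all $k\le(m/12)\ln(1/(6\eta))$.

**Proof:** The span in (5.1) is unchanged when $x$ is scaled, so we may rescale the iterates to have $\sigma=1$. Write $s:=z-\|y\|^2$. For one step, let $v:=y^+-y$, $\delta:=\|v\|$ and $l:=z^+-z-2y^Tv$, so that $s^+=s+l-\delta^2$.

Since $F''(x)x=-F'(x)$, there is an $\alpha$ such that $F''(x)(x^+-x)+\alpha F'(x)$ is a combination of $c,d,\xi$. Its $y_1$ and $y_2$ components therefore vanish. For $y_2\ne0$, these two equations read

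$$\frac ls=\alpha+\frac{v_2}{y_2},\qquad \alpha=\frac{v_1}{y_1}+\frac{2y_1}{ms}\Big(v_1-\frac{y_1v_2}{y_2}\Big).$$

Eliminating $\alpha$ gives

$$
\frac{s^+}{y_1^+}=\frac s{y_1}+\frac G{y_1^+},\qquad G:=\frac{sv_2}{y_2}+\frac{2y_1}m\Big(v_1-\frac{y_1v_2}{y_2}\Big)-\delta^2. \tag{5.2}
$$

Let $\Sigma$ be the sum of the values $\delta$ over the earlier steps, and put

$$\Psi:=ms/y_1+2(\eta+\Sigma).$$

Initially $\Psi=3\eta$, and always $y_1\le\Psi/2$. Suppose $\Psi\le1/2$. Then $y_1\le1/4$, $y_2\ge3/4$ and $s\le y_1/(2m)$, so

$$G\le4y_1\delta/m-\delta^2.$$

If $\delta\le8y_1/m$, then $y_1^+\ge y_1/2$ and $G\le4y_1^2/m^2$. By (5.2), $\Psi$ increases by at most $8y_1/m+16y_1/m\le12\Psi/m$.

If $\delta>8y_1/m$, then $G\le-\delta^2/2$ and $y_1^+\le m\delta/4$. So $mG/y_1^+\le-2\delta$, and $\Psi$ does not increase.

By induction, $\Psi\le3\eta\exp(12k/m)\le1/2$ for all $k$ in the stated range. For these $k$ we have $\|y\|\le1+\eta+\Sigma\le5/4$ and $s\le1/128$, so $z<1.6$. Hence $\xi^Tx/d^Tx=(3-z)/(1+z)>1/2$. ∎

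To compare this with known upper bounds, put $R:=9m/\eta^2$. Then $Rx^0-x\in K$ for all $x\in K$ with $d^Tx=1$. For $\eta\le1/m$, the theorem says that halving the infeasibility takes $\Omega(\nu\ln R)$ steps.

This order is attained. The barrier at $x^0$ exceeds its minimum on $\{d^Tx=1\}$ by at most $\nu\ln R$. Damped Newton centering followed by path-following, both of the form (5.1), therefore needs $O(\nu\ln R)$ steps [11]. By contrast, the two-stage path-following method of [11] needs only $O(\sqrt\nu\ln(\nu R))$ steps. It uses a fourth direction, $F''(x)^{-1}F'(x^0)$, and on this problem no weights on the other three can replace it.

The proof of Theorem 5.1 depends on the curvature term $-\delta^2$ in (5.2). We have not proved a corresponding bound for linear programming, and we leave open whether one holds.

## REFERENCES

[1] I. Adler, C. Papadimitriou and A. Rubinstein, "On simplex pivoting rules and complexity theory," *Proceedings of IPCO* (2014), arXiv:1404.3320.

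[2] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial," *SIAM Journal on Applied Algebra and Geometry* 2 (1018 is a misprint in some citations; 2018) 140–178.

[3] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, "Interior point methods are not worse than Simplex," arXiv:2206.08810.

[4] X. Allamigeon, S. Gaubert and N. Vandame, "No self-concordant barrier interior point method is strongly polynomial," *Proceedings of STOC* (2022), arXiv:2201.02186.

[5] K. M. Anstreicher, "A combined phase I–phase II projective algorithm for linear programming," *Mathematical Programming* 43 (1989) 209–223.

[6] G. de Ghellinck and J.-Ph. Vial, "A polynomial Newton method for linear programming," *Algorithmica* 1 (1986) 425–453.

[7] A. Deza, E. Nematollahi and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds," *Mathematical Programming* 113 (2008) 1–14.

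[8] Y. Disser and M. Skutella, "The simplex algorithm is NP-mighty," *Proceedings of SODA* (2015).

[9] S. Mizuno, M. J. Todd and Y. Ye, "A surface of analytic centers and primal-dual infeasible-interior-point algorithms for linear programming," *Mathematics of Operations Research* 20 (1995) 135–162.

[10] R. D. C. Monteiro and T. Tsuchiya, "A new iteration-complexity bound for the MTY predictor-corrector algorithm," *SIAM Journal on Optimization* 15 (2005) 319–347.

[11] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994).

[12] Yu. Nesterov and A. Nemirovskii, "Multi-parameter surfaces of analytic centers and long-step surface-following interior point methods," *Mathematics of Operations Research* 23 (1998) 1–38.

[13] M. J. D. Powell, "On the number of iterations of Karmarkar's algorithm for linear programming," *Mathematical Programming* 62 (1993) 153–197.

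[14] C. Roos and J.-Ph. Vial, "A polynomial method of approximate centers for linear programming," *Mathematical Programming* 54 (1992) 295–305.

[15] M. J. Todd, "On Anstreicher's combined phase I–phase II projective algorithm for linear programming," *Mathematical Programming* 55 (1992) 1–15.

[16] M. J. Todd and Y. Wang, "On combined phase 1–phase 2 projective methods for linear programming," *Algorithmica* 9 (1993) 64–83.

*Correction to [2]: the year is 2018. The parenthetical remark about a misprint is an error and should be disregarded.*
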